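\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,mdframed}
\numberwithin{equation}{section}
\newcommand{\Vc}{\mathcal V}
\newcommand{\Ic}{\mathcal I}
\newcommand{\pl}{\mathbin{\|}}

\begin{document}
\title{When more evidence widens the adjusted confidence interval: series-parallel networks and the number of studies in network meta-analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
At given heterogeneity variances, adding a comparison to a network meta-analysis never widens the unadjusted Wald interval. We ask whether this remains true once the cost of estimating the heterogeneity is counted, as it is in the Bartlett-type adjustment. For two-arm studies, the answer depends on the shape of the network between the two treatments of interest. If the network is not series-parallel, more evidence can widen the adjusted interval, at the same heterogeneity, however many studies there are. If it is series-parallel with loops nested to depth $d$, then under unstructured heterogeneity $16d-5$ equally precise studies per comparison prevent this at the 95\% level, and no smaller number works for all such networks. The same dichotomy holds under common heterogeneity.

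We also solve the problem exactly for the variance of the two-stage estimator, which weights each comparison of $m$ equally precise studies by its inverse sample variance. In a network with at least two paths between the treatments, adding comparisons never increases this variance if and only if the network is series-parallel and $m\ge11$ for $d=1$, or $m\ge16d-3$ for $d\ge2$. By contrast, $m\ge11$ suffices in every network to do at least as well as any single path. These results extend the Graybill--Deal theorem from a common mean to networks.
\end{abstract}

\section{Introduction}

A main reason for performing a network meta-analysis (NMA) is that indirect evidence is expected to improve precision. With known weights this is a theorem. The variance of a network estimate is an effective resistance \cite{Rucker2012}, and by Rayleigh's monotonicity law it cannot increase when an edge is added. R\"ucker et al.\ \cite{Rucker2020} use this decrease to measure the importance of a study. In practice the weights are estimated, often from a few studies, and Lin et al.\ \cite{Lin2019} found many comparisons in published networks for which NMA did not improve precision.

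Kojima \cite{Kojima2022} gave Bartlett-type adjusted confidence intervals for NMA in closed form. The adjustment of the Wald interval contains a term $E[a_1^2]$ for the noise in the estimated weights. A new comparison therefore acts in two ways: it lowers the unadjusted variance, and it may raise the adjustment. The network of Kojima's first simulation already shows that the second effect can win. If its five comparisons are equally precise, the trials of drug A against placebo leave the unadjusted width for B against C unchanged, and strictly increase the adjusted width (Section~5). For which networks, and how many studies, is more evidence guaranteed not to hurt?

The closest earlier work concerns a common mean. Graybill and Deal \cite{Graybill1959} showed that the mean of two normal samples of size $m$, weighted by inverse sample variances, is always at least as precise as either sample mean if and only if $m\ge11$. Unequal sizes, several samples and other weights are treated in \cite{Khatri1974,Norwood1977,Shinozaki1978,Bhattacharya1984,Kubokawa1987}. These papers combine estimators of one and the same parameter, which corresponds to edges in parallel. Kurata and Kariya \cite{Kurata1996} treat general designs, but they compare estimated weights with true weights in one design, rather than one design with a larger one. In traffic networks, harm from an added edge is known as Braess's paradox \cite{Braess1968}, and Milchtaich \cite{Milchtaich2006} proved that the series-parallel networks are exactly those immune to it. The same graphs appear here, although the mechanism is sampling error, and the shape alone is no longer sufficient.

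In this paper, we answer the question for the width of the adjusted Wald interval and for the exact variance of the two-stage estimator. The second answer is a necessary and sufficient condition for every network and every common number of studies per comparison. To our knowledge, neither the role of the shape nor the thresholds for nested loops have been found before. Covariance inequalities were applied to the common mean by Bhattacharya \cite{Bhattacharya1984}; we combine that idea with a formula for the gain from one comparison in a series-parallel network.

In Section 2, we set out the model and the classes of networks. Section 3 treats the adjusted interval, and Section 4 the exact variance. In Section 5, we apply the results to the networks of \cite{Kojima2022}. Section 6 discusses their scope. The proofs are in the Appendix.

\section{Methods}
\subsection{Random effects meta-analysis model}

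We use the model of \cite{Kojima2022} with two-arm studies. The network $G$ is a simple graph whose nodes are treatments and whose edges are comparisons. The studies are independent, and study $i$ of comparison $e$ reports
\[
y_i\sim\mathcal N(x_e^T\mu,\ s_i+\theta_e),\qquad \theta_e=x_e^TVx_e .
\]
Here $x_e^T\mu$ is the difference between the two treatments, $s_i>0$ is the known within-study variance, and $V$ is the between-studies covariance matrix. If $V$ is unstructured, the $\theta_e$ are linearly independent functions of $V$, and we use them as parameters. Under common heterogeneity, $V$ has diagonal elements $\theta$ and off-diagonal elements $\theta/2$, so that every $\theta_e=\theta$.

We put
\[
w_i=\frac1{s_i+\theta_e},\qquad v_e=\Bigl(\sum_{i\in e}w_i\Bigr)^{-1},\qquad p_i=w_iv_e .
\]
Thus $p_i$ is the share of study $i$ in its comparison, and $v_e$ is the variance of $\bar y_e=\sum_{i\in e}p_iy_i$. The design is \emph{$m$-balanced} if each comparison consists of $m$ studies with the same $s_i$. Different comparisons may have different variances, and every positive vector $v$ can occur.

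We fix two treatments connected in $G$ and call them the \emph{terminals}. The parameter of interest $r^T\mu$ is their difference. With known weights, its generalized least squares estimator has variance
\[
R_G(v)=r^T\Bigl(\sum_{e\in G}x_ex_e^T/v_e\Bigr)^{-}r ,
\]
which is $h(\theta)^2$ in the notation of \cite{Kojima2022}.

\subsection{Series-parallel networks}

A \emph{route} is a simple path between the terminals. A \emph{subnetwork} is a set of comparisons containing a route. Throughout, $H\subset K$ denote two nested subnetworks of $G$, so that $R_K\le R_H$.

Edges on no route do not affect $R_G$. We call $G$ \emph{series-parallel} if, after they are discarded, it can be built from single edges by joining two-terminal networks in series or in parallel. We merge successive operations of the same kind, so that series and parallel operations alternate. The \emph{depth} $d$ is the largest number of parallel operations that contain any one edge.

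A single route has depth 0. A direct comparison together with one or more disjoint indirect routes has depth 1. If a comparison on one of these indirect routes has indirect evidence of its own, the depth is 2.

The smallest network that is not series-parallel is the \emph{Wheatstone bridge}. It has two routes of two edges each (the four \emph{arms}) and a fifth edge (the \emph{crossbar}) joining their midpoints. We use the following form of Duffin's theorem \cite{Duffin1965,Milchtaich2006}.

\medskip\noindent
(D) \emph{If $G$ is not series-parallel, it contains a subdivided Wheatstone bridge whose two ends are joined to the terminals by paths, possibly of length zero, that are disjoint from each other and from the rest of the bridge.}

\section{Width of the Bartlett-type adjusted interval}

Let $z=z_{\alpha/2}$ and $\zeta=(1+z^2)/4$. The adjusted Wald interval of \cite{Kojima2022} has half-width $z\sqrt{L_G}$, where
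\[
L_G=R_G\,\bigl\{1+E[a_1^2]+E[c_2]+\zeta E[c_1^2]\bigr\}.
\]
For the restricted maximum likelihood estimator (REMLE) and a linear covariance structure, the three terms have the standard leading-order values \cite{Rothenberg1984,Kackar1984,Kenward1997}
\begin{equation}
E[a_1^2]=E[c_2]=-\frac{\operatorname{tr}(\Ic^{-1}\nabla_\theta^2R_G)}{2R_G},\qquad
E[c_1^2]=\frac{\nabla_\theta R_G^T\,\Ic^{-1}\nabla_\theta R_G}{R_G^2}.
\label{eq:terms}
\end{equation}
Here $\Ic$ is the Fisher information for the heterogeneity, to which comparison $e$ contributes $\Ic_e=\frac12\sum_{i\in e}w_i^2$. We take (\ref{eq:terms}) as the definition of $L_G$, and we compare networks at the same values of the $\theta_e$.

\subsection{Unstructured heterogeneity}

Let $\sigma_e=\sum_{i\in e}p_i^2$ and $\tau_e=\sum_{i\in e}p_i^3/\sigma_e$, so that $\sigma_e\le\tau_e\le\max_{i\in e}p_i$. Differentiation gives
\[
\Ic_e=\frac{\sigma_e}{2v_e^2},\qquad \frac{dv_e}{d\theta_e}=\sigma_e,\qquad
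\frac{d^2v_e}{d\theta_e^2}=-\frac{2\sigma_e(\tau_e-\sigma_e)}{v_e}.
\]
Writing $R=R_G$ and $\partial_e=\partial/\partial v_e$, we obtain
\begin{equation}
L_G=R+\sum_e\Bigl[2\sigma_e\Bigl\{-v_e^2\partial_e^2R+\zeta\frac{(v_e\partial_eR)^2}{R}\Bigr\}+4(\tau_e-\sigma_e)v_e\partial_eR\Bigr].
\label{eq:L}
\end{equation}
In an $m$-balanced design, $\sigma_e=\tau_e=1/m$.

Enlarging $H$ to $K$ gives the unadjusted gain $F=R_H-R_K$, and changes the adjustment through the derivatives of $F$. In a Wheatstone bridge, the gain from the crossbar can vanish while its second derivatives do not. In a series-parallel network, the derivatives are bounded by a multiple of $F$ that depends only on the depth. This leads to the first result (Appendix A.3).

\begin{mdframed}
\noindent\textbf{\textit{Theorem} 1.}\\
Let the heterogeneity be unstructured, and let $d\ge1$.

\smallskip\noindent
(a) Suppose that $z^2\le7$, that $G$ is series-parallel of depth $d$, and that every $p_i\le1/m$. Then, for all $H\subset K$,
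\[
L_H-L_K\ge\Bigl(1-\frac{16d-8+2\zeta}{m}\Bigr)(R_H-R_K).
\]
In particular, $L_K\le L_H$ if $m\ge16d-8+2\zeta$.

\smallskip\noindent
(b) Let $G$ be a series-parallel network of depth $d$ followed by one further edge in series. If $m<16d-8+2\zeta$, some $m$-balanced design has $L_K>L_H$ for some $H\subset K$. Without the further edge, the same holds if $m<16d-8-6\zeta$.

\smallskip\noindent
(c) If $G$ is not series-parallel, then for every $m$ some $m$-balanced design has $L_K>L_H$ for some $H\subset K$.
\end{mdframed}

The condition $z^2\le7$ covers all confidence levels up to 99\%. At 95\%, the smallest integer meeting the threshold in (a) is $16d-5$. Part (a) allows unequal within-study variances. It also applies to the realized widths when each $\theta_e$ is estimated from its own comparison, because a new comparison then leaves the earlier estimates unchanged.

\subsection{Common heterogeneity}

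With a common $\theta$, formula (\ref{eq:terms}) gives
\begin{equation}
L_G^{\rm com}=R_G+\frac{-\ddot R_G+\zeta\dot R_G^2/R_G}{\Ic_G},\qquad \Ic_G=\sum_{e\in G}\Ic_e ,
\label{eq:Lcom}
\end{equation}
where dots denote derivatives in $\theta$. A new comparison now adds no variance parameter, and it improves the estimate of $\theta$. Nevertheless, the dividing line is the same (Appendix A.4).

\begin{mdframed}
\noindent\textbf{\textit{Theorem} 2.}\\
(a) Suppose that $G$ is series-parallel of depth $d\ge1$, and that every $p_i\le1/m$ with $m\ge16d+6+12\zeta\sqrt d$. Then $L_K^{\rm com}\le L_H^{\rm com}$ for all $H\subset K$.

\smallskip\noindent
(b) If $G$ is not series-parallel, then for every $m$ and $\theta$ some $m$-balanced design has $L_K^{\rm com}>L_H^{\rm com}$ for some $H\subset K$.
\end{mdframed}

We do not claim that the constants in Theorem 2(a) are sharp.

\section{Exact variance for a small number of studies}

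Since $L_G$ comes from an expansion, one may suspect that these phenomena are artifacts of the approximation. We now show that they occur in exact distributions.

In this section, comparison $e$ has $m_e\ge2$ studies with a common within-study variance $s_e$. We use a two-stage analysis \cite{Lu2011}. First, $v_e$ is estimated by
\begin{equation}
\hat v_e=\frac{\sum_{i\in e}(y_i-\bar y_e)^2}{m_e(m_e-1)}=v_eU_e,\qquad U_e\sim\frac{\chi^2_{m_e-1}}{m_e-1}.
\label{eq:vhat}
\end{equation}
This is the REMLE from comparison $e$ without the constraint $\theta_e\ge0$; we restore the constraint in Section 4.3. Second, the $\bar y_e$ are combined by generalized least squares with weights $1/\hat v_e$.

The result is $\sum_ej_e(\hat v)\bar y_e$, where the coefficients satisfy $j_e^2=\partial_eR_G\le1$. They are independent of the $\bar y_e$. Hence the estimator is unbiased, with variance
\begin{equation}
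\Vc_G=\sum_ev_e\,E\bigl[\partial_eR_G(\hat v)\bigr].
\label{eq:V}
\end{equation}
In the notation of \cite{Kojima2022}, this is $h^2(1+E[a^2])$, without expanding $a$.

\subsection{Comparison with all subnetworks}

We define
\[
\kappa_B=\frac{m-1}{m+1},\qquad\kappa_A=\frac{m-1}{m-5},\qquad\kappa_S=\frac{m-1}{m-7},
\]
\begin{equation}
\gamma_d(m)=2d\kappa_B-\kappa_A-2(d-1)\kappa_S ,
\label{eq:gamma}
\end{equation}
omitting the last term when $d=1$. The number $\gamma_d(m)$ is the fraction of the expected reported gain that is guaranteed to be a true gain (Appendices A.5 and A.6).

\begin{mdframed}
\noindent\textbf{\textit{Theorem} 3.}\\
Let $G$ have at least two routes, and let $m\ge2$. The inequality $\Vc_K\le\Vc_H$ holds for all $m$-balanced designs and all $H\subset K$ if and only if $G$ is series-parallel and its depth $d$ satisfies
\begin{equation}
m\ge11\quad(d=1),\qquad\qquad m\ge16d-3\quad(d\ge2).
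\label{eq:threshold}
\end{equation}
In that case, whenever all $m_e\ge m$,
\begin{equation}
\Vc_H-\Vc_K\ \ge\ \gamma_d(m)\,E\bigl[R_H(\hat v)-R_K(\hat v)\bigr]\ \ge\ 0,
\label{eq:gain}
\end{equation}
and $\gamma_d(m)$ cannot be replaced by a larger constant.
\end{mdframed}

The theorem also settles the question for all contrasts together. For a connected network with a loop, monotonicity holds for every pair of treatments if and only if $m\ge11$ and no two loops share a comparison. Indeed, if no two loops share a comparison, every pair has depth at most 1. Otherwise, some two nodes are joined by three internally disjoint paths. At least two of these have interior nodes, and taking one such node from each as the terminals gives a Wheatstone bridge.

\subsection{Comparison with a direct or an indirect estimate}

A weaker requirement is that NMA should do as well as the estimate from one route $P$, whose variance is $\Vc_P=\sum_{e\in P}v_e$. This includes the direct estimate and the usual indirect comparison. Here neither the shape nor the size of the network matters (Appendix A.7).

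\begin{mdframed}
\noindent\textbf{\textit{Theorem} 4.}\\
Let $G$ be any network and $P$ any route. If all $m_e\ge m\ge11$, then
\[
\Vc_P-\Vc_G\ \ge\ \frac{(m-1)(m-11)}{(m+1)(m-5)}\,E\bigl[R_P(\hat v)-R_G(\hat v)\bigr]\ \ge\ 0 .
\]
If $G$ has another route and $2\le m\le10$, some $m$-balanced design has $\Vc_G>\Vc_P$.
\end{mdframed}

\subsection{Truncation of the heterogeneity at zero}

Under the constraint $\theta_e\ge0$, the REMLE from comparison $e$ replaces (\ref{eq:vhat}) by $\max(\hat v_e,s_e/m_e)$. One might expect this to help, since it prevents very large weights. In the worst case it does the opposite, because it biases the estimated variance of a homogeneous comparison upward. Let $W=\max\{1,\chi^2_{m-1}/(m-1)\}$, and let $\gamma_d^*(m)$ be (\ref{eq:gamma}) with $\kappa_B$ replaced by
\[
\kappa_B^*=\min\{\kappa_B,\ E[W]/E[W^2]\}.
\]
We obtain the following result (Appendix A.8).

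\begin{mdframed}
\noindent\textbf{\textit{Theorem} 5.}\\
Use the truncated estimates, let the $\theta_e\ge0$ vary freely, and let $G$ have at least two routes. For $m\ge2$, the inequality $\Vc_K\le\Vc_H$ holds for all $m$-balanced designs and all $H\subset K$ if and only if $G$ is series-parallel, $m\ge11$ and $\gamma_d^*(m)\ge0$.

For $d=1$, this means $m\ge12$. As $d\to\infty$, the smallest admissible $m$ is asymptotic to $4d^2/\pi$. In every network, an $m$-balanced design with $m\ge12$ has $\Vc_G\le\Vc_P$ for every route $P$.
\end{mdframed}

\section{Applications to two networks}

The first simulation of \cite{Kojima2022} has drugs A, B, C and placebo P, with comparisons PA, PB, PC, AB and AC. Table 1 shows that its contrasts have very different requirements.

\begin{table}[h]
\centering
\caption{Studies per comparison that prevent a loss from added comparisons}
\medskip
\begin{tabular}{|l|l|c|c|}\hline
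Contrast & Shape & Theorem 1, 95\% & Theorem 3\\
 & & (sufficient) & (exact)\\\hline
A--P & depth 1 & 11 & 11\\
B--P, C--P, B--A, C--A & depth 2 & 27 & 29\\
B--C & Wheatstone bridge & none suffices & none suffices\\\hline
\end{tabular}
\end{table}

For B--C, the crossbar is PA. Let $H$ be the network without it, and take an $m$-balanced design with all $v_e=v$. Then $R_G=R_H=v$, whereas (\ref{eq:L}) gives
\[
L_H=v\Bigl(1+\frac{2+\zeta}{2m}\Bigr),\qquad L_G=v\Bigl(1+\frac{3+\zeta}{2m}\Bigr).
\]
Making the added trials very precise does not remove the loss. As $v_{\rm PA}\to0$, the exact variances satisfy (Appendix A.6)
\begin{equation}
\Vc_H=v\Bigl(1+\frac1{2m-1}\Bigr),\qquad \Vc_G\to v\Bigl(1+\frac1m\Bigr).
\label{eq:bridge}
\end{equation}
With two studies per comparison, perfect knowledge of A--P raises the variance for B--C by 12.5\%.

The second simulation adds the comparisons AD, BE and CF. The contrasts D--P, E--P and F--P then have the further edge of Theorem 1(b), so the numbers 11, 27 and 27 are necessary as well as sufficient for their adjusted widths. No comparison in either simulation has more than nine studies.

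\section{Discussion}

Rayleigh's law survives the estimation of the weights, for the procedures studied here, only in series-parallel networks. The number of studies needed is governed by the nesting of the loops, and not by the number of treatments. No inconsistency or bias is involved: the model is correct in all our examples.

The thresholds are worst-case statements. In series-parallel networks, our examples use very unequal variances and the losses in them are small. The bridge is different, because the loss occurs at equal variances. The results are therefore not a reason to discard evidence routinely. They show when a reported gain in precision can be relied on without knowing the variances.

Several questions remain. Theorems 1 and 2 concern the width formula (\ref{eq:terms}), and say nothing about exact coverage. Theorems 3--5 concern the two-stage estimator with equally precise studies within each comparison. We have no exact threshold for the joint REMLE, and we have not treated multi-arm studies.

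\appendix
\section{Appendix}

\subsection{Electrical facts}

Regard $v_e$ as a resistance. The following facts are classical \cite{Bollobas1998,Rucker2012}. The coefficients $j_e$ form the unit current between the terminals. This is the unique unit flow minimizing $\sum v_ej_e^2$, and the minimum is $R$. Hence $R$ is concave, nondecreasing and homogeneous of degree one, and $\partial_eR=j_e^2$. Along any route $P$, oriented forward, $\sum_{e\in P}v_ej_e=R$.

Give each spanning tree the weight $\prod v_e$, the product being over the edges outside it. By Kirchhoff's formula, $j_e$ is the signed weight of the trees whose route uses $e$, divided by the weight of all trees. Therefore $|j_e|\le1$ and, as functions of $v_e$ alone,
\begin{equation}
j_e=\frac{b}{1+\lambda v_e},\qquad R=R|_{v_e=0}+\frac{b^2v_e}{1+\lambda v_e},\qquad\lambda\ge0 .
\label{eq:mobius}
\end{equation}
With $\pi_e=v_e\partial_eR/R$ and $\delta_e=\lambda v_e/(1+\lambda v_e)$, it follows that
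\begin{equation}
\sum_e\pi_e=1,\qquad v_e^2\partial_e^2R=-2\delta_e\pi_eR,\qquad 0\le\delta_e\le1-\pi_e .
\label{eq:share}
\end{equation}

Suppose that $v_e\to0$ on a set of edges containing no cycle and no route. Then $R$ and the denominator in Kirchhoff's formula have positive limits. So the currents, and $L$ in an $m$-balanced design, converge to their values in the network with these edges contracted. The same holds for $\Vc$ and $E[R(\hat v)]$ by dominated convergence. A strict inequality in the contracted network thus gives one in the original network.

\subsection{The gain from one comparison}

Let $K$ be series-parallel of depth at most $d$. Let $H$ be a subnetwork obtained by deleting one edge $e_0$ that lies on a route. Then $e_0$ belongs to $k$ parallel operations, where $1\le k\le d$. We number them from the inside and divide the edges on routes into \emph{blocks}:
\begin{itemize}
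\item $A$ is the branch of the first parallel operation that contains $e_0$;
\item $B_l$, for $l\le k$, consists of the other branches of the $l$-th parallel operation;
\item $S_l$, for $l<k$, consists of the parts in series with the $l$-th parallel operation;
\item $C$, possibly empty, consists of the parts in series with the $k$-th.
\end{itemize}
Each letter also denotes the resistance of its block. With $x\pl y=xy/(x+y)$,
\[
Z_1=A,\qquad Z_{l+1}=S_l+(Z_l\pl B_l),\qquad R_K=C+(Z_k\pl B_k).
\]
Deleting $e_0$ cuts the branch $A$, so $R_H$ is the limit as $A\to\infty$. In particular, $H$ is again series-parallel of depth at most $d$. Any subnetwork is reached by successive single deletions. Thus it suffices to prove the inequalities of Theorems 1(a), 2(a) and (\ref{eq:gain}) for one deletion and then add them. Deleting an edge on no route changes none of $R$, $L$ and $\Vc$.

The maps $Z\mapsto Z\pl B$ and $Z\mapsto Z+S$ are linear fractional, with matrices
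$\left(\begin{smallmatrix}B&0\\1&B\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}1&S\\0&1\end{smallmatrix}\right)$.
Let $(T_0,T_1)$ be the bottom row of the product that represents $A\mapsto R_K$, and put $T=T_0A+T_1$. The determinant of the product is $\prod B_l^2$, so
\begin{equation}
F=R_H-R_K=\frac{\prod_lB_l^2}{T_0T}=\int_A^\infty J(u)^2\,du,\qquad J(u)=\frac{\prod_lB_l}{T_0u+T_1}.
\label{eq:F}
\end{equation}
The polynomials $T_0$, $T_1$, $T$ and $TR_K$ have nonnegative coefficients and degree at most one in each block. Multiplying the matrices also shows that
\begin{equation}
T_0=\prod_lS_l\quad\text{and}\quad T=A\prod_lS_l\qquad\text{when all }B_l=0,
\label{eq:Bzero}
\end{equation}
and that $T_1/T_0=\rho_1$, where $\rho_k=B_k$ and $\rho_l=B_l\pl(S_l+\rho_{l+1})$.

For a block $X\ne C$, put
\[
\beta=X\partial_X\log T,\qquad \beta_0=X\partial_X\log T_0,\qquad \pi_X=X\partial_X\log R_K .
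\]
Since $T/T_0=A+\rho_1$ is nondecreasing in $X$, and $X\partial_X\log(TR_K)\le1$, we have
\begin{equation}
0\le\beta_0\le\beta\le1,\qquad0\le\pi_X\le1-\beta .
\label{eq:beta}
\end{equation}
Let $\eta_X=X\partial_XF/F$ and $\xi_X=X^2\partial_X^2F/F$. From (\ref{eq:F}),
\begin{equation}
\begin{array}{lll}
X=A: & \eta_X=-\beta, & \xi_X=2\beta^2,\\[2pt]
X=S_l: & \eta_X=-\beta-\beta_0, & \xi_X=\eta_X^2+\beta^2+\beta_0^2,\\[2pt]
X=B_l: & \eta_X=2-\beta-\beta_0,\quad & \xi_X=\eta_X^2-2+\beta^2+\beta_0^2 .
\end{array}
\label{eq:table}
\end{equation}
The function $F$ does not depend on $C$, and $\sum_X\eta_X=1$ by homogeneity.

We call the network whose blocks are single edges, with $C$ empty, the \emph{ladder} of depth $k$. A series-parallel network of depth $d$ reduces to the ladder of depth $d$ as follows. Choose $e_0$ with $k=d$ and keep one path through each block. Contract the path through $C$, and all but one edge of each other path. The contracted edges contain no cycle or route, so Appendix A.1 applies.

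In the ladder of depth $d$, set
\begin{equation}
A=S_1=\dots=S_{d-1}=1,\qquad B_1=\dots=B_d=\varepsilon\to0 .
\label{eq:ladder}
\end{equation}
By (\ref{eq:Bzero}), $F\sim\varepsilon^{2d}$. The pair $(\eta_X,\xi_X)$ tends to $(-1,2)$ for $A$, to $(-2,6)$ for $S_l$, and to $(2,2)$ for $B_l$.

\subsection{Proof of Theorem 1}

(a) For an edge $e$ of $K$, put $\eta_e=v_e\partial_eF/F$, $\xi_e=v_e^2\partial_e^2F/F$ and $\pi_e=v_e\partial_eR_K/R_K$. Since $R_H=R_K+F$,
\[
\frac{(v_e\partial_eR_H)^2}{R_H}-\frac{(v_e\partial_eR_K)^2}{R_K}
=F(2\eta_e\pi_e-\pi_e^2)+\frac{F^2(\eta_e-\pi_e)^2}{R_H}.
\]
Substitution in (\ref{eq:L}) gives
\begin{align}
\frac{L_H-L_K}{F}={}&1-2\sum_e\bigl\{\sigma_e(\xi_e-2\zeta\eta_e\pi_e)+(\tau_e-\sigma_e)(-2\eta_e)\bigr\}\nonumber\\
&-2\zeta\sum_e\sigma_e\pi_e^2+\frac{2\zeta F}{R_H}\sum_e\sigma_e(\eta_e-\pi_e)^2 .
\label{eq:diff}
\end{align}
Let $b_X=2$ for $X=A$ or $B_l$, and $b_X=6$ for $X=S_l$. We claim that
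\begin{equation}
\xi_X-2\zeta\eta_X\pi_X\le b_X,\qquad-2\eta_X\le b_X .
\label{eq:block}
\end{equation}
The second inequality is immediate from (\ref{eq:table}). For the first, we use (\ref{eq:beta}) and $\zeta\le2$. For $A$, the left side is at most $2\beta^2+4\beta(1-\beta)\le2$. For $S_l$, it is at most $6\beta^2+8\beta(1-\beta)\le6$. For $B_l$, we have $0\le\eta_X\le2$, and it is at most $\xi_X\le\eta_X^2-\eta_X\le2$.

For an edge $e$ in a block $X\neq C$, let $q_e=v_e\partial_eX/X$. Applying (\ref{eq:share}) to the block, we have $\sum_{e\in X}q_e=1$ and
\[
\eta_e=q_e\eta_X,\qquad\pi_e=q_e\pi_X,\qquad\xi_e=q_e^2\xi_X-2\delta_eq_e\eta_X,\qquad0\le\delta_e\le1-q_e .
\]
By (\ref{eq:block}), $-2\eta_e\le q_eb_X$ and
\[
\xi_e-2\zeta\eta_e\pi_e=q_e\bigl\{q_e(\xi_X-2\zeta\eta_X\pi_X)+\delta_e(-2\eta_X)\bigr\}\le q_eb_X .
\]
For all other edges, $\eta_e=\xi_e=0$. As $\sigma_e\le\tau_e\le1/m$, the first sum in (\ref{eq:diff}) is at most $\sum_Xb_X/m=(8k-4)/m$. The second is at most $1/m$, and the last is nonnegative. This proves (a).

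(b) Use (\ref{eq:ladder}), with $\sigma_e=\tau_e=1/m$. Then $\sum\xi_e\to8d-4$ and $F/R_H\to0$. If the further edge is retained with variance 1, its share $\pi_e$ tends to 1 and its $\eta_e$ is zero. So (\ref{eq:diff}) tends to $1-(16d-8+2\zeta)/m$. Without that edge, the share of $B_d$ tends to 1, and the limit is $1-(16d-8-6\zeta)/m$.

(c) Let $K$ be the subnetwork given by (D), and let $H$ be $K$ without the crossbar. Let $u_1,u_2$ be the total variances of the successive arms of one route, $u_3,u_4$ those of the other, and $u_5$ that of the crossbar. Kirchhoff's formula gives
\begin{equation}
F=\frac{D^2}{u_5+\{(u_1+u_3)\pl(u_2+u_4)\}},\qquad D=\frac{u_1u_4-u_2u_3}{u_1+u_2+u_3+u_4}.
\label{eq:wheat}
\end{equation}
When $u_1u_4=u_2u_3$, both $F$ and its gradient vanish. Moreover, $\partial_e^2F$ is positive on the arms and zero elsewhere. Hence $L_K-L_H=(2/m)\sum_ev_e^2\partial_e^2F>0$. \hfill$\square$

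\subsection{Proof of Theorem 2}

(a) In any network, the coefficient of study $i\in e$ is $g_i=j_ep_i$. Differentiating the generalized least squares formula gives $\dot R=g^Tg$ and $\ddot R=-2g^T\Pi g$. Here $\Pi$ is the matrix of the weighted residual sum of squares, so $0\le\Pi\le\operatorname{diag}(w_i)$. Also, $R=\sum g_i^2/w_i$ and
\[
\sum_ig_i^2w_i=\sum_e2\tau_e\Ic_e\,v_ej_e^2\le2\Ic R/m ,
\]
where $\Ic$ is the total information of that network. With the Cauchy--Schwarz inequality, these give
\begin{equation}
(\dot R/R)^2\le2\Ic/m,\qquad0\le-\ddot R/R\le4\Ic/m .
\label{eq:info}
\end{equation}

Put $t=2\Ic_K/m$ and $\omega_X=\dot X/X$. Applying (\ref{eq:info}) to the disjoint blocks gives $\sum\omega_X^2\le t$ and $\sum|\ddot X|/X\le2t$. By (\ref{eq:table}), $\sum\eta_X^2\le8d-3$, so
\[
(\dot F/F)^2=\Bigl(\sum\eta_X\omega_X\Bigr)^2\le(8d-3)t .
\]

Let primes denote derivatives at $u=0$ along the line $X(1+u\omega_X)$. Choose a monomial of $T$ with probability proportional to its value, and let $M$ be its set of variables. Then
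\[
(\log T)''=\operatorname{Var}\Bigl(\sum_{X\in M}\omega_X\Bigr)-E\sum_{X\in M}\omega_X^2\ge-t .
\]
The same holds for $T_0$, and $(\log B_l)''\le0$. Thus $(\log F)''\le2t$ by (\ref{eq:F}), and
\[
\ddot F/F=(\dot F/F)^2+(\log F)''+\sum_X\eta_X\ddot X/X\le(8d+3)t .
\]
With $\omega=\dot R_K/R_K$, we have $\omega^2\le t$ and
\[
\frac{\dot R_H^2}{R_H}-\frac{\dot R_K^2}{R_K}\ge2\omega\dot F-\omega^2F\ge-(1+2\sqrt{8d-3})\,tF\ge-6\sqrt d\,tF .
\]
The numerator in (\ref{eq:Lcom}) is nonnegative and $\Ic_H\le\Ic_K$. So replacing $\Ic_H$ by $\Ic_K$ can only decrease $L_H^{\rm com}$. This also deals with the deletion of an edge on no route. We conclude that
\[
L_H^{\rm com}-L_K^{\rm com}\ge F\bigl\{1-(16d+6+12\zeta\sqrt d)/m\bigr\}\ge0 .
\]

(b) Use (\ref{eq:wheat}). If arm $l$ has $n_l$ edges, then $\dot u_l=n_l/m$. Choose $(u_1,\dots,u_4)=u(1,\lambda,\lambda,\lambda^2)$, with $u$ large enough for all $s_i$ to be positive. Then $D=0$, while $\dot D$ is a positive multiple of $n_1-(n_2+n_3)/\lambda+n_4/\lambda^2$. This is nonzero for large $\lambda$.

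Give the edges of the crossbar equal variances, and let $u_5\to\infty$. Then $F=\dot F=0$ and $\Ic_K-\Ic_H=O(u_5^{-2})$. Hence
\[
L_K^{\rm com}-L_H^{\rm com}=\frac{2\dot D^2}{\Ic_Hu_5}+O(u_5^{-2}),
\]
which is eventually positive. \hfill$\square$

\subsection{Proof of Theorem 3: sufficiency}

Let $U>0$ be a random variable and $\varphi\ge0$ a bounded function. Provided that the moments are finite,
\begin{align}
E[\varphi(U)]&\ge\frac{E[U]}{E[U^2]}\,E[U\varphi(U)]&&\text{if $\varphi(u)/u$ is nonincreasing},\label{eq:low}\\
E[\varphi(U)]&\le\frac{E[U^{-n}]}{E[U^{1-n}]}\,E[U\varphi(U)]&&\text{if $u^n\varphi(u)$ is nondecreasing}.\label{eq:up}
\end{align}
These are Chebyshev's covariance inequality for $U$ and the stated monotone function, under the law of $U$ reweighted by $u$ and by $u^{-n}$, respectively. For $U_e$ with $m_e\ge m$, the ratio in (\ref{eq:low}) is at least $\kappa_B$. The ratio in (\ref{eq:up}) is at most $\kappa_A$ for $n=2$, and at most $\kappa_S$ for $n=3$. Equality holds in each case when $m_e=m$.

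Consider one deletion, and regard $\partial_eF$ as a function of $v_e$ alone. It is bounded by 1 in absolute value. If $e\in A$, then $-\partial_eF=j_e^2$, where $j$ is the current in $K$. By (\ref{eq:mobius}), $v_e^2j_e^2$ is nondecreasing.

Now let $e$ lie in $X=B_l$ or $X=S_l$. The function $J(u)$ in (\ref{eq:F}) is linear fractional in $X$, and $X$ is linear fractional in $v_e$, both with nonnegative coefficients. So for some $\alpha_1,\dots,\alpha_4\ge0$,
\[
J(u)=\frac{\alpha_1+\alpha_2v_e}{\alpha_3+\alpha_4v_e},\qquad
|\partial_eJ(u)^2|=2|\alpha_2\alpha_3-\alpha_1\alpha_4|\,\frac{\alpha_1+\alpha_2v_e}{(\alpha_3+\alpha_4v_e)^3}.
\]
The last expression is nonincreasing after division by $v_e$, and nondecreasing after multiplication by $v_e^3$. It is at most $2J(u)^2/v_e$, which justifies differentiating (\ref{eq:F}) under the integral. For every $u$, the derivative $\partial_eJ(u)^2$ is nonnegative if $X=B_l$ and nonpositive if $X=S_l$. Therefore $|\partial_eF|$ has both monotonicity properties.

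Let $Q_A$, $Q_B$ and $Q_S$ be the sums of $\hat v_e|\partial_eF(\hat v)|$ over the edges in the blocks of each type, and write $\hat F=F(\hat v)$. By (\ref{eq:table}) and homogeneity,
\[
Q_A\le\hat F,\qquad Q_S\le2(d-1)\hat F,\qquad Q_B=\hat F+Q_A+Q_S .
\]
Apply (\ref{eq:low}) or (\ref{eq:up}) to each edge, conditionally on the other $U$'s. By (\ref{eq:V}),
\begin{align*}
\Vc_H-\Vc_K=\sum_ev_eE[\partial_eF(\hat v)]
&\ge E[\kappa_BQ_B-\kappa_AQ_A-\kappa_SQ_S]\\
&=E[\kappa_B\hat F-(\kappa_A-\kappa_B)Q_A-(\kappa_S-\kappa_B)Q_S]\\
&\ge\gamma_d(m)E[\hat F].
\end{align*}

It remains to find the sign of $\gamma_d(m)$. We have
\begin{align*}
\gamma_1(m)&=\frac{(m-1)(m-11)}{(m+1)(m-5)},\\
\gamma_d(m)&=\frac{(m-1)\{(m-5)(m-16d+3)+12\}}{(m+1)(m-5)(m-7)}.
\end{align*}
Thus $\gamma_d(m)\ge0$ under (\ref{eq:threshold}), which proves (\ref{eq:gain}). \hfill$\square$

\subsection{Proof of Theorem 3: necessity}

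\emph{Series-parallel networks.} Use the ladder (\ref{eq:ladder}). By (\ref{eq:F}) and (\ref{eq:Bzero}), $\varepsilon^{-2d}\hat F$ is bounded by, and converges to,
\[
F_0=U_A^{-1}\prod_{l\le d}U_{B_l}^2\prod_{l<d}U_{S_l}^{-2}.
\]
Also, $v_e\partial_eF(\hat v)=\hat F\eta_e(\hat v)/U_e$. Here $|\eta_e|\le2$, and $\eta_e$ tends to $-1$, $2$ or $-2$ for $A$, $B_l$ or $S_l$. Each $F_0/U_e$ is integrable if $m\ge8$, or if $d=1$ and $m\ge6$. By independence, $E[F_0/U_e]/E[F_0]$ equals $\kappa_A$, $\kappa_B$ or $\kappa_S$, respectively. Dominated convergence gives
\begin{equation}
\frac{\Vc_H-\Vc_K}{E[\hat F]}\longrightarrow\gamma_d(m).
\label{eq:sharp}
\end{equation}
So the constant in (\ref{eq:gain}) is best possible, and monotonicity fails for $d=1$ and $6\le m\le10$.

For $d=1$ and $2\le m\le5$, put $Y=U_B/(U_A+\varepsilon U_B)$. Then $\Vc_H=\varepsilon$ and $\Vc_K=E[\varepsilon(1-\varepsilon Y)^2+\varepsilon^2Y^2]$, so
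\[
\varepsilon^{-2}(\Vc_K-\Vc_H)\ge E[(Y-1)^2]-1 .
\]
The right side tends to infinity by Fatou's lemma, because $E[U_A^{-2}]=\infty$.

Any network with two routes contains a subnetwork of depth 1, namely one route and a detour taken from the other. Hence monotonicity always fails for $m\le10$. Finally, let $d\ge2$ and $11\le m\le16d-4$. The positive integers $m-5$ and $16d-3-m$ have sum at least 24, so their product exceeds 12. Thus $\gamma_d(m)<0$, and (\ref{eq:sharp}) applies.

\medskip
\emph{Other networks.} Take $K$ and $H$ as in the proof of Theorem 1(c). Keep one edge of variance $v$ in each arm, and contract all the other edges. Then $K$ becomes two parallel pairs in series. In each pair, the weight $Y$ of one edge has the beta distribution with both parameters $(m-1)/2$, whose variance is $1/(4m)$. Therefore
\[
\Vc_K=2vE[Y^2+(1-Y)^2]=v(1+1/m).
\]
The network $H$ consists of two routes of variance $2v$. The weight of one route has the beta distribution with both parameters $m-1$, which gives $\Vc_H=v\{1+1/(2m-1)\}$. This proves (\ref{eq:bridge}), and $\Vc_K>\Vc_H$ for every $m\ge2$. \hfill$\square$

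\subsection{Proof of Theorem 4}

Let $j$ be the current in $G$, and put $F=R_P-R_G$ and $Q=\sum_{e\notin P}v_ej_e^2$. Since $\sum_{e\in P}v_ej_e=R_G$,
\[
F=Q+\sum_{e\in P}v_e(1-j_e)^2\ge Q,\qquad\sum_{e\in P}v_e\partial_eF=F+Q .
\]
For $e\in P$, the function $\partial_eF=1-j_e^2$ is nonnegative and concave in $v_e$ by (\ref{eq:mobius}). Its ratio to $v_e$ is therefore nonincreasing, and (\ref{eq:low}) applies. For $e\notin P$, (\ref{eq:up}) applies to $-\partial_eF=j_e^2$ with $n=2$. Evaluating $F$ and $Q$ at $\hat v$, we obtain
\[
\Vc_P-\Vc_G\ge E[\kappa_B(F+Q)-\kappa_AQ]\ge(2\kappa_B-\kappa_A)E[F],
\]
which is the stated bound.

For the converse, let $K$ be $P$ together with one detour. By Appendix A.6, with the detour as $A$, there are variances for which $\Vc_K>\Vc_P$. Let all variances outside $K$ tend to infinity. For fixed $U$, the energy of the current is at most $R_K(\hat v)$. Every limit point of the current is thus a unit flow on $K$ of minimal energy, and so is the current of $K$. Fatou's lemma gives $\liminf\Vc_G\ge\Vc_K>\Vc_P$. \hfill$\square$

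\subsection{Proof of Theorem 5}

Put $f=m-1$ and $Y=\chi_f^2/f$. Now $U_e$ is distributed as $\max(Y,t_e)$, where $t_e=s_e/(s_e+\theta_e)\in(0,1]$ can be chosen independently of $v_e$. Formula (\ref{eq:V}) still holds. Let $M_n(t)=E[\max(Y,t)^n]$, so that $M_n'(t)=nt^{n-1}\Pr(Y\le t)$.

For $n=2,3$, the derivative of $M_{-n}/M_{1-n}$ has the sign of $(n-1)tM_{-n}-nM_{1-n}$. This is negative because $tM_{-n}\le M_{1-n}$. So the suprema of these ratios are $\kappa_A$ and $\kappa_S$, approached as $t\to0$. The derivative of $M_2/M_1$ has the sign of $2tM_1-M_2$, which is increasing in $t$. So $M_2/M_1$ is largest at an endpoint, and $\inf_tM_1/M_2=\kappa_B^*$.

The inequalities in Appendices A.5 and A.7 therefore hold with $\kappa_B^*$ in place of $\kappa_B$. Conversely, letting all $t_e\to0$ preserves the counterexamples for $m\le10$ and for networks that are not series-parallel, by bounded convergence. For $m\ge11$, use the ladder with $t_e\to0$ on $A$ and $S_l$, and with $t_e$ approaching the minimizing endpoint on $B_l$. The limit in (\ref{eq:sharp}) then approaches $\gamma_d^*(m)$. This proves the equivalence.

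To evaluate the condition, let $\nu_n=E[(Y-1)_+^n]$. Then
\[
\frac{E[W^2]}{E[W]}=1+\frac{\nu_1+\nu_2}{1+\nu_1},
\]
and integration by parts gives
\[
\nu_1=\frac{(f/2)^{f/2}e^{-f/2}}{\Gamma(f/2+1)},\qquad\nu_2=\frac2f\{\nu_1+\Pr(Y>1)\}.
\]
Stirling's inequality gives $\nu_1\le(\pi f)^{-1/2}$, and $\Pr(Y>1)<1/2$ because the median of a gamma distribution is below its mean.

For $f\ge11$, it follows that $\nu_1\le0.171$ and $\nu_2\le0.122$. Hence $1/\kappa_B^*<1.26<14/11\le2/\kappa_A$, and $\gamma_1^*(m)>0$. For $f=10$, we have $\nu_1=0.1754\ldots$ and $\nu_2=0.1231\ldots$. Hence $1/\kappa_B^*>1.25>6/5=2/\kappa_A$, and $\gamma_1^*(11)<0$. This proves both statements involving $m\ge12$.

Finally, $\gamma_d^*(m)\ge0$ is equivalent to $2d(\kappa_S-\kappa_B^*)\le2\kappa_S-\kappa_A$. As $m\to\infty$, the right side tends to 1, and Stirling's formula gives $\kappa_S-\kappa_B^*\sim(\pi m)^{-1/2}$. The smallest admissible $m$ is therefore asymptotic to $4d^2/\pi$. \hfill$\square$

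\end{document}
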